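# On Graph Reconstruction Beyond the 0-1 Loss: Lower Bounds and the Limits of Fast Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In graph reconstruction from $n$ nodes, empirical risk minimization has excess risk $O(\log n/n)$ with no noise condition, provided that the Bayes rule lies in a VC class. We ask which other performance measures have this property. We consider smooth functions of the confusion matrix, and models whose optimal confusion matrix lies in a known compact window of nondegenerate values. We prove a minimax lower bound in terms of a modulus of the level curves of the measure, and an upper bound in terms of the same modulus on a slightly larger window. It follows that the rate $1/n$ holds for all windows and finite classes if and only if the measure satisfies an explicit differential inequality. The geometric and harmonic means of sensitivity and specificity satisfy it. Their arithmetic mean (balanced accuracy), the $F_1$ score and the Matthews coefficient have minimax rate $n^{-1/2}$, already for a class of two rules. For an analytic measure, the local minimax rate over the hardest finite classes is $n^{-\alpha}$ with $\alpha\in[1/2,1]$ rational, and every such $\alpha$ occurs. Keeping this rate takes order $n^{2\alpha}$ sampled pairs.

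## 1 Introduction

Graph reconstruction is the task of predicting, from the features of two nodes, whether they are linked. Biau and Bleakley (2006) obtained the rate $n^{-1/2}$ for empirical risk minimization (ERM) on a training graph with $n$ nodes. Papa, Bellet and Clémençon (2016), building on Clémençon et al. (2008), improved it to $V\log n/n$ when the Bayes rule belongs to a class of VC dimension $V$. Unlike fast rates in ordinary classification, their bound needs no noise condition.

Link predictors are rarely judged by the 0-1 loss. Papa et al. note that their arguments extend to weighted losses. On real data they use the balanced error, which they treat as a weighted risk (supplementary material, Sections 1.1 and 4.2). The extension is correct for weights fixed in advance. The weights of the balanced error, however, depend on the unknown edge density, and we show that this cancels the whole improvement: no learner beats $n^{-1/2}$. Yet the fast rate returns if sensitivity and specificity are averaged geometrically instead of arithmetically. Both facts follow from a pair of bounds that hold for every smooth measure, around every nondegenerate confusion matrix.

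Such measures have been studied mostly for independent observations. Their optimal rules threshold the regression function at a level that depends on the distribution (Menon et al., 2013; Koyejo et al., 2014; Narasimhan et al., 2014), possibly with randomization (Singh and Khim, 2022). Narasimhan et al. (2015) separate concave from pseudo-linear measures for algorithmic purposes. Yan et al. (2018) and Chzhen (2019) obtain fast plug-in rates from a margin condition and an estimator of the regression function. Chzhen's bound for the $F$-score has a separate term for estimating the threshold, which is the effect behind our lower bound. A two-point bound of order $n^{-1/2}$ for independent data appears in arXiv:2612.26310. For pairs, Vogel et al. (2018) obtain fast rates for a constrained ROC criterion under a noise condition. Curvature is also a known source of fast rates in online linear prediction (Huang et al., 2017). To our knowledge, no earlier work identifies the measures for which graph reconstruction is fast without a noise condition, or exhibits intermediate rates.

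Section 2 sets up the problem. Section 3 states the main results, and Section 4 proves them. Section 5 extends them to sampled pairs, and Section 6 concludes.

## 2 Background and Preliminaries

### 2.1 Probabilistic Setup

A *model* is a pair $P=(\mu,\eta)$. The features $X_1,\dots,X_n$ are i.i.d. with law $\mu$. Given the features, the edge indicators $e_{i,j}$, $i<j$, are independent Bernoulli variables with means $\eta(X_i,X_j)$, where $\eta$ is symmetric.

A *rule* is a symmetric function $g(x,x')\in[0,1]$, the probability of predicting an edge. Its confusion matrix is encoded by
$$z(g)=(q(g),a(g),p)=(\mathbb E g,\ \mathbb E\eta g,\ \mathbb E\eta),$$
where expectations are taken over a fresh pair of nodes. We assume $0<p<1$, so that $z(g)$ lies in
$$\mathcal Z=\{(q,a,p):\ 0<p<1,\ \max(0,p+q-1)\le a\le\min(p,q)\}.$$

A *performance measure* is a continuous function $\Psi:\mathcal Z\to\mathbb R$ that is nondecreasing in $a$. The *regret* of $g$ is
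$$\Lambda(g)=\sup_{g'}\Psi(z(g'))-\Psi(z(g)),$$
with the supremum over all rules. A rule is *optimal* if its regret is zero. Classes $\mathcal G$ consist of $\{0,1\}$-valued rules and satisfy the usual measurability conditions.

### 2.2 Level Curves and Windows

The two constant rules have confusion matrices $z^0=(0,0,p)$ and $z^1=(1,p,p)$. An interior point $z=(q,a,p)$ of $\mathcal Z$ is *regular* if $\Psi$ is $C^\infty$ near $z$, $\partial_a\Psi(z)>0$, and for some $\gamma>0$,
$$\Psi((1-\lambda)z+\lambda z^k)\le\Psi(z)-\gamma\lambda\qquad(\lambda\in[0,1],\ k=0,1).\tag{1}$$
Every optimal confusion matrix satisfies (1) with $\gamma=0$, so this is a nondegeneracy condition. The difference quotient in (1) extends continuously to $\lambda=0$. Hence the regular points form an open set, and $\gamma$ can be chosen uniformly on its compact subsets.

We index the level curves by $\theta=(s,p)$. Let $J$ be a compact interval and $\Theta$ a compact rectangle, both with nonempty interior. Suppose that for each $(q,\theta)\in J\times\Theta$, the equation $\Psi(q,a,p)=s$ has a solution $a=f_\theta(q)$ at a regular point. We then call
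$$K=\{(q,f_\theta(q),p):\ q\in J,\ \theta\in\Theta\}$$
a *window*. By monotonicity and the implicit function theorem, $f$ is unique, smooth, and defined on a neighbourhood of $J\times\Theta$. Every regular point, and every window, lies in the interior of some window.

The slope and the second derivative of the level curves are
$$\tau_\theta(q)=f_\theta'(q)=-\partial_q\Psi/\partial_a\Psi,\qquad \kappa_\theta(q)=f_\theta''(q).$$
The slope is the level at which an optimal rule with that confusion matrix thresholds $\eta$.

Below, $c$ and $C$ are positive constants that depend only on $\Psi$ and on the windows and intervals that have been fixed. We use two elementary facts. First, letting $\lambda\to0$ in (1) shows that on $K$,
$$0<\frac{p-a}{1-q}<\tau<\frac aq<1,\tag{2}$$
with all four gaps at least some $\gamma_0>0$. Second, for $\theta=(s,p)\in\Theta$, for $u$ in a fixed neighbourhood of $J$, and for $(u,b,p)\in\mathcal Z$,
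$$s-\Psi(u,b,p)=R\cdot\big(f_\theta(u)-b\big)\quad\text{for some }R\in[c,C].\tag{3}$$
Near $K$ this is the mean value theorem. Farther away it follows from monotonicity and boundedness.

Let $\mathcal P(K,\mathcal G)$ be the set of models that have an optimal rule $g^*\in\mathcal G$ with $z(g^*)\in K$. The minimax regret is
$$M_n(K,\mathcal G)=\inf_{\hat g}\ \sup_{P\in\mathcal P(K,\mathcal G)}\mathbb E\,\Lambda(\hat g),$$
where the learner may output any rule.

## 3 Empirical Reconstruction Is Not Always Fast

### 3.1 A Toy Example

Given weights $w_1,\dots,w_k$ summing to one and values $v_1,\dots,v_k\in[0,1]$, define a model on $\{1,\dots,k\}$ by
$$\mu(\{1,\dots,j\})=\sqrt{w_1+\dots+w_j},\qquad \eta(x,x')=v_{\max(x,x')}.\tag{4}$$
Call $\max(x,x')$ the *type* of the pair. Type $j$ has probability $w_j$.

Balanced accuracy equals $\frac12+\frac{a-pq}{2p(1-p)}$, so its optimal rule is $g^*=\mathbb I\{\eta>p\}$. Let $\varepsilon=n^{-1/2}/8$ and $\lambda\in(0,1/2]$, and take
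$$w=(\tfrac14\pm\varepsilon,\ \tfrac14\mp\varepsilon,\ \tfrac12),\qquad v=(2\lambda,\ 0,\ \lambda).$$
Then $p=\lambda(1\pm2\varepsilon)$, so the two models call for opposite predictions on type 3. In both,
$$\Lambda(g)\ge\tfrac\varepsilon2\,\mathbb E\big[|g-g^*|\,\mathbb I\{\text{type }3\}\big].$$
The Kullback–Leibler divergence between the two training graphs is $O(n\varepsilon^2)=O(1)$. By inequality (7) below, every learner has expected regret $\Omega(n^{-1/2})$ in one of the models. This holds uniformly in the sparsity $\lambda$, and even if the learner is given $\eta$.

### 3.2 Main Results

In the example, the $n$ nodes locate the optimal level curve only to within $n^{-1/2}$. We measure the cost of this uncertainty by
$$\omega_K(\varepsilon)=\max\big\{(q'-q)\big(\tau_\theta(q)-\tau_{\theta'}(q')\big):\ q,q'\in J,\ \theta,\theta'\in\Theta,\ |\theta-\theta'|\le\varepsilon\big\},$$
and we put $\rho_K(\varepsilon)=\min\{\varepsilon,\omega_K(\varepsilon)\}$. The modulus $\omega_K$ records how far the threshold fails to increase with $q$ when one may switch to a nearby level curve.

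One family of classes gives the lower bound for all measures. Let $\mathcal G_V$ consist of the binary rules on $\{1,\dots,V+4\}$ that depend only on the type, equal 1 on types 1 and 2, and equal 0 on types 3 and 4. It has $2^V$ elements and VC dimension $V$.

**Theorem 1** (Lower bound). *For every performance measure and window $K$, all $V\ge1$ and all $n\ge CV$,*
$$M_n(K,\mathcal G_V)\ge c\left(\rho_K(n^{-1/2})+\frac Vn\right).$$
*The first term is already forced by two models with the same $\eta$.*

For the upper bound, fix a window $K^+$, with parameters $J^+$ and $\Theta^+$, whose interior contains $K$. Fix compact intervals $J\subset J_1\subset J_2\subset J^+$, each in the interior of the next. Let $\hat z(g)=(\hat q(g),\hat a(g),\hat p)$ be the confusion matrix of $g$ over all training pairs, and let
$$\hat g_n\in\arg\max\{\Psi(\hat z(g)):\ g\in\mathcal G,\ \hat q(g)\in J_1\}.$$
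The choice is arbitrary if no rule is feasible or if $\hat p\in\{0,1\}$.

Put $\Gamma=\log(2S)$, where $S$ is the largest number of restrictions of $\mathcal G$ to $n^2$ pairs. Thus $\Gamma\le\log(2|\mathcal G|)$, and $\Gamma=O(V\log n)$ if $\mathcal G$ has VC dimension $V\ge1$.

**Theorem 2** (Upper bound). *Suppose that the model has an optimal rule $g^*$, not necessarily in $\mathcal G$, with $z(g^*)\in K$. Then for all $n\ge2$,*
$$\mathbb E\,\Lambda(\hat g_n)\le C\left(\inf_{g\in\mathcal G:\ q(g)\in J}\Lambda(g)+\rho_{K^+}(n^{-1/2})+\frac\Gamma n\right).$$
*If $\Psi$ is concave in $(q,a)$ and $\kappa>0$ on $K^+$, the constraint $\hat q(g)\in J_1$ may be dropped.*

For $\mathcal G_V$ the two theorems match, up to constants and the enlargement of the window. The complexity of the class enters only at order $1/n$. Even for a slow measure, the stochastic error is therefore $O(n^{-1/2}+\Gamma/n)$, whereas uniform convergence gives $O(\sqrt{\Gamma/n})$.

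**Corollary 3** (Criterion for fast rates). *The following are equivalent for a performance measure.*

1. *$M_n(K,\mathcal G)=O(1/n)$ for every window $K$ and every finite class $\mathcal G$.*
2. *$M_n(K,\mathcal G_1)=O(1/n)$ for every window $K$.*
3. *On every window $K$, for some constant $C_K$,*
$$|\nabla_\theta\tau|^2\le C_K\,\kappa.\tag{5}$$

*When they hold, $M_n(K,\mathcal G)=O(V\log n/n)$ for every window and every class of VC dimension $V\ge1$.*

For a regular point $z_0$, let $K_\delta$ be the window that, in the coordinates $(q,s,p)$, is the cube of half-side $\delta$ centred at $z_0$.

**Theorem 4** (All exponents). *Let $\Psi$ be real analytic near a regular point $z_0$. There is a rational $\alpha\in[1/2,1]$ such that, for all sufficiently small $\delta$ and every fixed $V\ge1$,*
$$M_n(K_\delta,\mathcal G_V)\asymp n^{-\alpha}.$$
*Moreover, $M_n(K_\delta,\mathcal G)$ is $O(n^{-\alpha})$ for every finite class, and $O(n^{-\alpha}+\log n/n)$ for every VC class. Every rational $\alpha\in[1/2,1]$ occurs for some $\Psi$ and $z_0$.*

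### 3.3 Standard Performance Measures

Write $\mathrm{TPR}=a/p$ and $\mathrm{TNR}=1-(q-a)/(1-p)$. The last column below gives the order of $M_n(K,\mathcal G_V)$ on every window, for $n\ge CV$. Windows exist in each case, since $(\frac12,\frac38,\frac12)$ is regular for all these measures.

| Measure | $\Psi$ | Level curves | Minimax regret |
|---|---|---|---|
| Accuracy | $1-p-q+2a$ | $\tau=1/2$ | $V/n$ |
| G-mean | $\sqrt{\mathrm{TPR}\cdot\mathrm{TNR}}$ | $\kappa>0$ | $V/n$ |
| H-mean | $2/(\mathrm{TPR}^{-1}+\mathrm{TNR}^{-1})$ | $\kappa>0$ | $V/n$ |
| Balanced accuracy | $(\mathrm{TPR}+\mathrm{TNR})/2$ | $\tau=p$ | $n^{-1/2}+V/n$ |
| $F_1$ score | $2a/(p+q)$ | $\tau=s/2$ | $n^{-1/2}+V/n$ |
| Cohen's kappa | $2(a-pq)/(p+q-2pq)$ | $\tau=p+s(\frac12-p)$ | $n^{-1/2}+V/n$ |
| Matthews coefficient | $(a-pq)/\sqrt{p(1-p)q(1-q)}$ | $\kappa<0$ | $n^{-1/2}+V/n$ |

The entries follow from Theorems 1 and 2 and Lemma 5 below.

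- The G-mean and H-mean are concave in $(\mathrm{TPR},\mathrm{TNR})$, and their level curves have nonzero curvature. The affine change of variables to $(q,a)$ preserves both properties. Hence $\kappa>0$ and (5) holds.
- When $\tau$ is a nonconstant function of $\theta$ alone, $\omega_K(\varepsilon)\asymp\varepsilon$.
- For the Matthews coefficient, $f_\theta(q)=pq+s\sqrt{p(1-p)q(1-q)}$, and $s>0$ by (1).

## 4 Technical Proofs

For a given model, let $A(u)=\max\{a(g):q(g)=u\}$ for $u\in[0,1]$. By the Neyman–Pearson lemma, $A$ is concave, its slope is the decreasing rearrangement of $\eta(X_1,X_2)$, and
$$A(0)=0,\qquad A(1)=p,\qquad\max_u\,(A(u)-tu)=\mathbb E(\eta-t)_+.\tag{6}$$
We also use the Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6). For two laws of the data and any statistic $Y\in[0,1]$,
$$\mathbb E\,Y+\mathbb E'(1-Y)\ge\tfrac12e^{-\mathrm{KL}}.\tag{7}$$

### 4.1 Properties of the Modulus

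**Lemma 5.** *Let $K$ be a window.*

1. *$\omega_K(m\varepsilon)\le m^2\omega_K(\varepsilon)$ for all integers $m\ge1$.*
2. *If $\kappa\ge0$ on $K$, then $\omega_K(\varepsilon)\le C\varepsilon$. Otherwise $\omega_K(0)>0$.*
3. *$\omega_K(\varepsilon)=O(\varepsilon^2)$ if and only if (5) holds on $K$ for some $C_K>0$.*

*Proof.* For 1, take $q<q'$ and cut the segment from $(q,\theta)$ to $(q',\theta')$ into $m$ equal parts. One part carries at least $1/m$ of the total decrease of $\tau$, and it spans $1/m$ of $q'-q$.

For 2, if $\kappa\ge0$, use that $\tau$ is nondecreasing in $q$ and Lipschitz in $\theta$. Otherwise take $\theta=\theta'$ and an interval on which $\tau_\theta$ decreases.

For 3, put $h=q'-q$ and $w=\theta'-\theta$. The quantity being maximized is the average of $-\kappa h^2-h\,\nabla_\theta\tau\cdot w$ along the segment. Under (5) it is at most $C_K|w|^2/4$. Conversely, suppose that $\omega_K(\varepsilon)\le C\varepsilon^2$. Shrinking the segment to an interior point gives
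$$\kappa h^2+h\,\nabla_\theta\tau\cdot w+C|w|^2\ge0\quad\text{for all }h,w.$$
Hence $|\nabla_\theta\tau|^2\le4C\kappa$ in the interior, and on all of $K$ by continuity. ∎

### 4.2 Proof of Theorem 1

The next lemma certifies that a rule is globally optimal, and bounds the regret below by a weighted loss.

**Lemma 6.** *There are constants $\sigma\in(0,\gamma_0]$ and $c>0$ with the following property. Let $g^*$ be a binary rule with $z(g^*)=(q^*,f_\theta(q^*),p)$, where $\theta=(s,p)\in\Theta$. Let $t\in[0,1]$ satisfy $\eta\ge t$ on $\{g^*=1\}$ and $\eta\le t$ on $\{g^*=0\}$. Suppose that, for some $q_1\le q^*\le q_2$ in $J$:*

- *$f_\theta(u)\ge\ell(u):=f_\theta(q^*)+t(u-q^*)$ on $[q_1,q_2]$;*
- *the slope of $A$ varies by at most $\sigma$ on each of $(0,q_1)$ and $(q_2,1)$.*

*Then $g^*$ is optimal, and $\Lambda(g)\ge c\,\mathbb E\,|\eta-t|\,|g-g^*|$ for every rule $g$.*

*Proof.* Write $z(g)=(u,b,p)$ and $r=s-\Psi(z(g))$. We have $\ell(u)-b=\mathbb E|\eta-t||g-g^*|\ge0$ for every $g$, so $A\le\ell$. Let $\bar u$ be the point of $[q_1,q_2]$ nearest to $u$. We claim that
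$$r\ge\tfrac\gamma2\,|u-\bar u|.\tag{8}$$
If $u=\bar u$, then $b\le f_\theta(u)$, and (8) follows from monotonicity.

Otherwise write $u=(1-\lambda)\bar u+\lambda k$, with $k=0$ if $u<q_1$ and $k=1$ if $u>q_2$. Define $b_\lambda$ by
$$(u,b_\lambda,p)=(1-\lambda)(\bar u,f_\theta(\bar u),p)+\lambda z^k.$$
The slope assumption gives
$$b\le A(u)\le(1-\lambda)A(\bar u)+\lambda A(k)+\sigma\lambda\le b_\lambda+\sigma\lambda.$$
For small enough $\sigma$, this implies $\Psi(u,b,p)\le\Psi(u,b_\lambda,p)+\gamma\lambda/2$. Indeed, if $b\le b_\lambda$ we use monotonicity. If $b>b_\lambda$ and $\lambda$ is below a small constant $\lambda_0$, we use that $\Psi$ is Lipschitz near $K$. If $b>b_\lambda$ and $\lambda\ge\lambda_0$, we use uniform continuity. Now (1) gives $r\ge\gamma\lambda/2$, which proves (8).

In particular, $g^*$ is optimal and $r=\Lambda(g)$. If $r$ exceeds a small constant, the conclusion is immediate. Otherwise (8) places $u$ in the range of (3), and
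$$\ell(u)-b\le f_\theta(\bar u)-b+|u-\bar u|\le f_\theta(u)-b+C|u-\bar u|\le Cr.\qquad∎$$

We prove the two terms of Theorem 1 separately. Let $\varepsilon=n^{-1/2}$. For the first term we may assume $\rho_K(\varepsilon)>0$.

**Step 1: two nearly identical segments.** We find $\theta=(s,p)$ and $\theta'=(s',p')$ in $\Theta$, intervals $[u,u+h]$ and $[u',u'+h]$ in $J$, and numbers $t$ and $\Delta>0$, such that $\Delta h\ge c\rho_K(\varepsilon)$ and, for $0\le y\le h$,
$$f_\theta(u+y)\ge f_\theta(u)+(t+\Delta)y,\qquad f_{\theta'}(u'+h-y)\ge f_{\theta'}(u'+h)-(t-\Delta)y.\tag{9}$$
With $b=f_\theta(u)$ and $b'=f_{\theta'}(u'+h)-th$, we also require
$$|u-u'|+|b-b'|+|p-p'|\le C\varepsilon.\tag{10}$$

Suppose first that $\kappa\ge0$ on $K$. Take $q<q'$ and $\theta,\theta'$ attaining $\omega_K(\varepsilon)$. Put
$$u=u'=q,\qquad h=q'-q,\qquad t+\Delta=\tau_\theta(q),\qquad t-\Delta=\tau_{\theta'}(q').$$
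Then $\Delta h=\omega_K(\varepsilon)/2$, and (9) holds by convexity. On $[q,q']$ we have $\tau_{\theta'}\le t\le\tau_\theta\le\tau_{\theta'}+C\varepsilon$. Integrating gives $b'=f_{\theta'}(q)+O(\varepsilon)$, and (10) follows.

Otherwise, fix $\theta=\theta'$ and an interval $[q,q']\subset J$ on which $\kappa_\theta\le-2c_1<0$. Let $t$ be the slope of the chord of $f_\theta$ over this interval. At $q+y$, the curve lies at least $c_1y(q'-q-y)$ above the chord. The requirements therefore hold with
$$u=q,\qquad u'=q+\varepsilon,\qquad h=q'-q-\varepsilon,\qquad\Delta=c_1\varepsilon.$$

**Step 2: two models.** Put
$$m_+=\frac bu,\qquad m_-=\frac{p'-b'-th}{1-u'-h}.$$
Letting $y\to0$ in (9) and using (2), we get
$$\gamma_0\le m_-\le t-\Delta-\gamma_0,\qquad t+\Delta+\gamma_0\le m_+\le1-\gamma_0.$$
Both models have the form (4), with the same values
$$v_1,v_2=m_+\pm\sigma/2,\qquad v_3,v_4=m_-\pm\sigma/2,\qquad v_5=t.$$
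Both have $w_5=h$ and $w_j=0$ for $j>5$. Under $P$, the remaining weights solve
$$w_1+w_2=u,\qquad w_1v_1+w_2v_2=b,$$
$$w_3+w_4=1-u-h,\qquad w_3v_3+w_4v_4=p-b-th.$$
Under $P'$, replace $(u,b,p)$ by $(u',b',p')$.

By (10), both models have $w_1,w_2=u/2+O(\varepsilon)$ and $w_3,w_4=(1-u-h)/2+O(\varepsilon)$. For large $n$ and $j\le4$, the masses $\mu(j)$ and $\mu'(j)$ are thus at least $c$ and differ by $O(\varepsilon)$. Also $\mu(5)=\mu'(5)$. Since $\eta$ is common to the two models, the divergence between the training graphs is $n\,\mathrm{KL}(\mu,\mu')\le Cn\varepsilon^2=C$.

Apply Lemma 6 to $P$, with slope $t+\Delta$, interval $[u,u+h]$, and the rule that selects types 1 and 2. Apply it to $P'$, with slope $t-\Delta$, interval $[u',u'+h]$, and the rule that selects types 1, 2 and 5. This shows that both models belong to $\mathcal P(K,\mathcal G_V)$.

Let $Y(g)$ be the mean of $g$ on type 5 under $P$. Since $\mu'\ge c\mu$, the lemma also gives
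$$\Lambda_P(g)\ge c\Delta h\,Y(g),\qquad\Lambda_{P'}(g)\ge c\Delta h\,(1-Y(g)).$$
By (7), $M_n(K,\mathcal G_V)\ge c\rho_K(\varepsilon)$.

**Step 3: rare nodes.** We adapt the argument of Ehrenfeucht et al. (1989). Fix $z=(q,a,p)$ in the interior of $K$. Set $v_1=v_2=a/q$ and $v_3=v_4=(p-a)/(1-q)$. Give mass $1/n$ to each of the features $5,\dots,V+4$. Split the remaining mass so that a pair of type at most 4 has type at most 2 with probability $q$.

For $\xi\in\{0,1\}^V$, let $v_{4+j}$ equal $v_1$ if $\xi_j=1$ and $v_3$ otherwise. The rule $g_\xi=\mathbb I\{\eta=v_1\}$ lies in $\mathcal G_V$, and $z(g_\xi)=z+O(V/n)$ lies in $K$ when $n\ge CV$. Apply Lemma 6 with $q_1=q_2=q(g_\xi)$ and $t=(v_1+v_3)/2$. It shows that $g_\xi$ is optimal and that $\Lambda(g)\ge c\,\mathbb E|g-g_\xi|$.

Draw $\xi$ uniformly. Type $4+j$ has probability at least $1/n$. With probability $(1-1/n)^n\ge1/4$, feature $4+j$ is absent from the sample, and the data then carry no information about $\xi_j$. Summing over $j$, the average regret is at least $cV/(8n)$. ∎

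### 4.3 Proof of Theorem 2

In this subsection $\omega=\omega_{K^+}$ and $\rho=\rho_{K^+}$, and (2) and (3) are applied to $K^+$. For a kernel $k(x,x',e)$, symmetric in $(x,x')$, let $U_nk$ be its average over the training pairs.

The first lemma combines Hoeffding's (1963) averaging over matchings with offset symmetrization (Liang et al., 2015).

**Lemma 7.** *Let a class of $[0,1]$-valued kernels have at most $N$ restrictions to any $n$ triples. For $\zeta\in(0,1]$ and $x>0$, with probability at least $1-2e^{-x}$, every kernel in the class satisfies*
$$|U_nk-\mathbb Ek|\le\zeta\,\mathbb Ek+\frac{7(\log N+x)}{\zeta n}.$$

*Proof.* Let $m=\lfloor n/2\rfloor$ and $\beta=\zeta/3$. For either sign, put
$$Z=\sup_k\{\pm(U_nk-\mathbb Ek)-\beta(U_nk+\mathbb Ek)\}.$$
The statistic $U_nk$ is an average, over matchings of size $m$, of means of $m$ i.i.d. terms $k_i$. Apply Jensen's inequality to this average and then to an independent copy $(k_i')$. Inserting Rademacher signs $\sigma_i$ gives
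$$\mathbb Ee^{2\beta mZ}\le\mathbb E\sup_k\exp\Big(2\beta\sum_{i\le m}\big[\sigma_i(k_i-k_i')-\beta(k_i+k_i')\big]\Big)\le N.$$
The last step bounds the supremum by a sum over restrictions, and uses $\cosh y\le e^{y^2/2}$ and $(k_i-k_i')^2\le k_i+k_i'$. By Markov's inequality, with the stated probability,
$$(1-\beta)|U_nk-\mathbb Ek|\le2\beta\,\mathbb Ek+\frac{\log N+x}{2\beta m}.$$
It remains to use $\beta\le1/3$ and $m\ge n/3$. ∎

Write $z(g^*)=(q^*,a^*,p)$, $\theta=(\Psi(z(g^*)),p)$ and $t^*=\tau_\theta(q^*)$. Define
$$d(g)=f_\theta(q(g))-a(g),\qquad\varphi_\vartheta(u)=f_\vartheta(u)-f_\vartheta(q^*)-t^*(u-q^*).$$
By (3), $d(g)\asymp\Lambda(g)$ whenever $q(g)\in J^+$.

The next lemma is where the modulus enters. It compares nearby convex level curves up to a constant factor.

**Lemma 8.** *Suppose that $\kappa\ge0$ on $K^+$. For $u,u'\in J^+$,*
$$0\le\varphi_\theta(u')\le2\varphi_\theta(u)+C(u'-u)^2.\tag{11}$$
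*If $\theta\pm2w\in\Theta^+$ and $W=\omega(4|w|)+|w|^2$, then on $J^+$,*
$$\tfrac12\varphi_\theta-CW\le\varphi_{\theta+w}\le2\varphi_\theta+CW.\tag{12}$$

*Proof.* The function $\varphi_\theta$ and its derivative vanish at $q^*$, and $0\le\varphi_\theta''\le C$. Hence $(\varphi_\theta')^2\le2C\varphi_\theta$, and Taylor's formula gives (11).

We next show that, whenever $\theta\pm v\in\Theta^+$,
$$\varphi_{\theta+v}(u)\ge-\omega(2|v|)-C|v|^2.\tag{13}$$
Take $u\ge q^*$; the other case is symmetric. Put $\beta=t^*-\tau_{\theta+v}(q^*)$. If $\beta\le0$, the left side of (13) is nonnegative. Otherwise let $y$ be the largest point of $[q^*,u]$ with $\tau_{\theta+v}(y)\le t^*$. Then $\varphi_{\theta+v}(u)\ge-\beta(y-q^*)$. Taylor's formula in $\theta$ gives $\tau_{\theta-v}(q^*)\ge t^*+\beta-C|v|^2$, so
$$\omega(2|v|)\ge(y-q^*)\big(\tau_{\theta-v}(q^*)-\tau_{\theta+v}(y)\big)\ge\beta(y-q^*)-C|v|^2.$$
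This proves (13). Finally, smoothness gives
$$2\varphi_{\theta+w}=\varphi_\theta+\varphi_{\theta+2w}+O(|w|^2),\qquad\varphi_{\theta+w}=2\varphi_\theta-\varphi_{\theta-w}+O(|w|^2).$$
Applying (13) with $v=2w$ and with $v=-w$ yields (12). ∎

Without convexity, a nearly optimal rule need not be close to thresholding $\eta$ at $t^*$. It is, however, close to thresholding at some other level. The argument is of the type introduced by Brøndsted and Rockafellar (1965). Put
$$k_{g,t}=(\eta-t)_+-(\eta-t)g\ \ge0.$$

**Lemma 9.** *If $q(g)\in J_2$, there is $t\in\mathbb R$ with $|t-\tau_\theta(q(g))|\le C\sqrt{d(g)}$ and $\mathbb Ek_{g,t}\le d(g)$.*

*Proof.* Write $q,a,d$ for the values at $g$, and put $\tau=\tau_\theta(q)$. Optimality of $g^*$ gives $A\le f_\theta$ on $J^+$. Since $J_2$ lies in the interior of $J^+$, there is a constant $M$ such that
$$A(v)\le a+d+\tau(v-q)+M(v-q)^2\quad\text{for all }v\in[0,1].$$
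Let $v$ maximize $A(v)-a-\tau(v-q)-2M(v-q)^2$. The maximum is nonnegative, because $A(q)\ge a$. Hence $M(v-q)^2\le d$.

Set $t=\tau+4M(v-q)$. By concavity and first-order optimality, $v$ also maximizes $u\mapsto A(u)-tu$. By (6),
$$\mathbb Ek_{g,t}=A(v)-a-t(v-q)\le d.\qquad∎$$

We now prove the theorem. Fix $x\ge1$ and $g'\in\mathcal G$ with $q(g')\in J$. Put $\varepsilon=\sqrt{x/n}$ and $\nu=(\Gamma+x)/n$. We show that, with probability at least $1-Ce^{-x}$,
$$\Lambda(\hat g_n)\le C\big(\Lambda(g')+\rho(\varepsilon)+\nu\big).\tag{14}$$
Lemma 5 gives $\rho(\varepsilon)\le4x\rho(n^{-1/2})$, so the theorem follows by integrating over $x$. The regret is bounded, so we may assume that $\nu$ and $\Lambda(g')$ are below a small constant. Each of the finitely many events used below fails with probability at most $Ce^{-x}$.

Apply Lemma 7 with $\zeta=\sqrt\nu$, and to single kernels with $\zeta=\varepsilon$. This gives
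$$\sup_{g\in\mathcal G}|\hat z(g)-z(g)|\le C\sqrt\nu,\qquad|\hat z(g^*)-z(g^*)|\le C\varepsilon.\tag{15}$$
Given the features, the $\binom n2$ edges are independent. Hoeffding's inequality and a union bound yield
$$\sup_{g\in\mathcal G\cup\{g^*\}}|U_n[(e-\eta)g]|\le C\frac{\sqrt{\Gamma+x}}n\le C\nu.\tag{16}$$
The smallness of this noise term also drives the result of Papa et al. (2016).

Let $\hat\theta=(\Psi(\hat z(g^*)),\hat p)$, so that $|\hat\theta-\theta|\le C\varepsilon$. Put $\hat d(g)=f_{\hat\theta}(\hat q(g))-\hat a(g)$. We claim that every $g\in\mathcal G$ with $q(g)\in J_2$ satisfies
$$\tfrac14d(g)-E\le\hat d(g)\le4d(g)+E,\qquad E=C(\rho(\varepsilon)+\nu).\tag{17}$$
In the proof we omit the argument $g$, and stars denote values at $g^*$.

**Case 1: $\kappa\ge0$ on $K^+$.** Differentiating $\Psi$ along mixtures of $g^*$ with any other rule shows that $g^*$ maximizes $\mathbb E(\eta-t^*)g$ over all rules. Hence $(\eta-t^*)(g^*-g)=|\eta-t^*||g-g^*|$ almost surely. Put
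$$L=\mathbb E|\eta-t^*||g-g^*|,\qquad\hat L=U_n[(e-t^*)(g^*-g)].$$
Lemma 7 with $\zeta=1/2$, together with (16), gives $|\hat L-L|\le L/2+C\nu$.

Since $a^*=f_\theta(q^*)$ and $\hat a^*=f_{\hat\theta}(\hat q^*)$, we have the identities
$$d=L+\varphi_\theta(q),\qquad\hat d=\hat L+\varphi_{\hat\theta}(\hat q)-\varphi_{\hat\theta}(\hat q^*).$$
The last term is $O(\varepsilon^2)$, because $\varphi_{\hat\theta}'=O(\varepsilon)$ between $q^*$ and $\hat q^*$. Lemmas 8 and 5 and (15) give
$$\tfrac14\varphi_\theta(q)-C(\omega(\varepsilon)+\nu)\le\varphi_{\hat\theta}(\hat q)\le4\varphi_\theta(q)+C(\omega(\varepsilon)+\nu).$$
In this case $\omega\le C\rho$, so (17) follows.

**Case 2: $\kappa<0$ somewhere on $K^+$.** Now $\rho(\varepsilon)\ge c\varepsilon$, so it suffices to prove
$$|\hat d-d|\le d/2+C(\varepsilon+\nu).\tag{18}$$
By (15), $|\hat d-\ d|\le C\sqrt\nu$. This implies (18) when $d$ exceeds a small constant. Otherwise, by (2), the number $t$ of Lemma 9 lies in $[0,1]$. Round it to a multiple of $1/n$, which changes $\mathbb Ek_{g,t}$ by at most $1/n$. Taylor's formula gives
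$$\hat d-d=(\tau_\theta(q)-t)(\hat q-q)-(U_n-\mathbb E)[(e-t)g]+O(\varepsilon+\nu).$$
The first term has absolute value at most $C(\sqrt d+1/n)\sqrt\nu\le d/4+C\nu$. For the second, write
$$(e-t)g=(e-\eta)g+(\eta-t)_+-k_{g,t}$$
and treat the three parts in turn.

- The first part contributes $O(\nu)$, by (16).
- The second contributes at most $\int_0^1|D_v|\,dv$ for every $t\in[0,1]$, where $D_v=(U_n-\mathbb E)\mathbb I\{\eta>v\}$. Hoeffding's inequality for $U$-statistics gives $\mathbb Ee^{cnD_v^2}\le2$. By Jensen's inequality the integral satisfies the same bound, so it is $O(\varepsilon)$ with the required probability.
- For the third, apply Lemma 7 with $\zeta=1/4$ and $N=(n+1)S$. Since $\log(n+1)/n\le\varepsilon$, it contributes at most $d/4+C(\varepsilon+\nu)$.

This proves (18), and hence (17).

**Conclusion.** By (15), $g'$ is feasible and $q(\hat g_n)\in J_2$. Thus $\Psi(\hat z(\hat g_n))\ge\Psi(\hat z(g'))$. Applying (3) at $\hat\theta$, we get
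$$\hat d(\hat g_n)\le C\max\{\hat d(g'),0\}.$$
Together with (17), this proves (14).

Suppose finally that $\Psi$ is concave in $(q,a)$ and that $\kappa>0$ on $K^+$. A rule whose $q$ is an endpoint of $J_2$ has $d\ge\varphi_\theta(q)\ge c$. Since $\Lambda$ is convex and vanishes at $g^*$, every rule with $q\notin J_2$ has regret at least $c$. By (15) and uniform continuity, the unconstrained maximizer has smaller regret than this when $\nu$ and $\Lambda(g')$ are small. Its $q$ therefore lies in $J_2$, and the preceding paragraph applies to it. ∎

### 4.4 Proof of Corollary 3

Statement 1 implies statement 2. By Theorem 1, statement 2 gives $\omega_K(n^{-1/2})=O(1/n)$. Since $\omega_K$ is monotone, $\omega_K(\varepsilon)=O(\varepsilon^2)$, and Lemma 5 gives statement 3. Finally, statement 3 applied to $K^+$, with Lemma 5 and Theorem 2, gives statement 1 and the bound for VC classes. ∎

### 4.5 Proof of Theorem 4

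**Existence of the exponent.** We use the uniform asymptotics of definable families (van den Dries and Miller, 1996, Section 5). If $F(\delta,\varepsilon)>0$ is definable in the structure $\mathbb R_{\mathrm{an}}$, then for each $\delta$ we have $F(\delta,\varepsilon)\sim c(\delta)\varepsilon^{r(\delta)}$ as $\varepsilon\downarrow0$, where $c(\delta)>0$ and $r(\delta)$ ranges over a finite set of rationals.

The function $f$ is analytic. Hence $F(\delta,\varepsilon)=\rho_{K_\delta}(\varepsilon)+\varepsilon^2$ is definable, for $\delta$ in a small interval. Its exponent lies in $[1,2]$ and is monotone in $\delta$. It therefore equals a constant $2\alpha$ for all small $\delta$. The stated rates follow from Theorems 1 and 2 with $K=K_\delta$ and $K^+=K_{2\delta}$.

**Every exponent occurs.** Accuracy and balanced accuracy give the endpoints. For a rational $\alpha\in(1/2,1)$, put $b=1-1/(2\alpha)\in(0,1/2)$. Choose an odd $m\ge3$ with $1/(m+1)<b$, and then integers $1\le i<l$ with
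$$b=\frac i{2l}+\frac{1-i/l}{m+1}.$$
With $x=q-\frac12$ and $y=p-\frac12$, define
$$\Psi=a-\frac q2-y^{i+1}x-\frac{y^{2l}x^2}2-\frac{x^{m+1}}{m+1}.$$
The point $(\frac12,\frac38,\frac12)$ is regular, with $\gamma=1/8$, and
$$\tau(x,y)=\tfrac12+y^{i+1}+y^{2l}x+x^m.$$

Let $h>0$ and $|y-y'|\le\varepsilon$, and put $D=y^{2l}h^2+h^{m+1}$. We have $(x+h)^m-x^m\ge2^{1-m}h^m$ and $|y|^ih\le D^b$. Hence
$$h\big(\tau(x,y)-\tau(x+h,y')\big)\le C\varepsilon D^b-cD+C\varepsilon^2\le C\varepsilon^{1/(1-b)}.$$
Conversely, let $D_0=(\varepsilon/3)^{1/(1-b)}$, and choose $h,y>0$ with $h^{m+1}=y^{2l}h^2=D_0$. Both tend to zero with $\varepsilon$, and
$$h\big(\tau(0,y+\varepsilon)-\tau(h,y)\big)\ge\varepsilon D_0^b-2D_0=D_0.$$
Thus $\omega_{K_\delta}(\varepsilon)\asymp\varepsilon^{1/(1-b)}=\varepsilon^{2\alpha}$. ∎

## 5 Extension to Sampled Pairs

To reduce the cost of ERM, Papa et al. (2016) sample $B$ training pairs with replacement. Let $\tilde z(g)$ be the confusion matrix on these pairs. Define $\tilde g_B$ like $\hat g_n$, with $\tilde z$ in place of $\hat z$.

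**Proposition 10.** *Under the assumptions of Theorem 2, its bound holds for $\tilde g_B$ with an additional term $C\sqrt{\Gamma/B}$. Conversely, let $V\ge2$ and $n\ge CV$. Any learner that reads all the features and at most $B\ge1$ edge indicators, even chosen adaptively, has worst-case expected regret over $\mathcal P(K,\mathcal G_V)$ at least*
$$c\left(\rho_K(n^{-1/2})+\frac Vn+\frac1{\sqrt B}\right).$$

*Proof.* For the upper bound we argue as Papa et al. do. Given the graph, Hoeffding's inequality shows that, with probability at least $1-Ce^{-x}$,
$$\sup_{g\in\mathcal G\cup\{g^*\}}|\tilde z(g)-\hat z(g)|\le C\sqrt{(\Gamma+x)/B}.$$
We may assume that this quantity is small. Since $f$ is Lipschitz, replacing $\hat z$ by $\tilde z$ in the definitions of $\hat\theta$ and $\hat d$ only adds a term of this order to $E$ in (17). The rest of the proof is unchanged.

For the lower bound, Theorem 1 leaves only the last term. Let $\beta=c_2/\sqrt B$, with $c_2$ a small constant. We use two models of the form (4) with the same weights, each having $v_1=v_2$ and $v_3=v_4$.

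Suppose that $\kappa\ge0$ on $K$. Fix $\theta\in\Theta$ and a short interval $[q_1,q_2]=[q^*-h,q^*+h]\subset J$, and put $t=\tau_\theta(q^*)$. Take $w_5=w_6=h$. Let $(v_5,v_6)$ be $(t-\beta,t+\beta)$ in the first model and $(t+\beta,t-\beta)$ in the second.

Otherwise, fix $\theta\in\Theta$ and $[q_1,q_2]\subset J$ on which $f_\theta$ is concave, and let $t$ be the slope of the chord. Take $w_5=q_2-q_1$. Let $v_5$ be $t-\beta$ in the first model and $t+\beta$ in the second.

In both cases take $w_1+w_2=q_1$ and $w_3+w_4=1-q_2$. In each model, choose $v_1$ and $v_3$ so that the edge density is $p$ and the rule $\mathbb I\{\eta>t\}$ lies on the level curve $f_\theta$. By (2), these values satisfy $c\le v_3<t-\beta$ and $t+\beta<v_1\le1-c$.

Lemma 6 applies with slope $t$. The regrets in the two models are at least $c\beta Y(g)$ and $c\beta(1-Y(g))$, where $Y(g)$ is the mean of $g$ on type 5. The models share $\mu$, and their edge probabilities differ by $O(\beta)$ and stay away from 0 and 1. By the chain rule, the divergence between the two transcripts is $O(B\beta^2)=O(1)$. Inequality (7) completes the proof. ∎

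In the setting of Theorem 4, with $V\ge2$ fixed, order $n^{2\alpha}$ pairs are therefore necessary and sufficient to keep the minimax rate over $\mathcal G_V$. For balanced accuracy or $F_1$, order $n$ sampled pairs do as well as the whole graph. For the G-mean, a constant fraction of all pairs must be read.

## 6 Conclusion

For smooth measures at regular operating points, inequality (5) decides whether graph reconstruction is fast without a noise condition. It requires the curvature of the level curves to absorb the uncertainty in the optimal threshold. Our general bounds concern fixed windows, so they do not track the dependence on a vanishing edge density, and they do not cover measures with a kink at the optimum. For infinite VC classes, they leave a factor $\log n$ in the complexity term.

## References

Biau, G. and Bleakley, K. (2006). Statistical inference on graphs. *Statistics & Decisions*, 24:209–232.

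Brøndsted, A. and Rockafellar, R. T. (1965). On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.*, 16:605–611.

Chzhen, E. (2019). Optimal rates for F-score binary classification. arXiv:1905.04039.

Clémençon, S., Lugosi, G., and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Ann. Stat.*, 36(2):844–874.

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30.

Huang, R., Lattimore, T., György, A., and Szepesvári, C. (2017). Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. *JMLR*, 18.

Koyejo, O., Natarajan, N., Ravikumar, P., and Dhillon, I. (2014). Consistent binary classification with generalized performance metrics. In *NIPS*.

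Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In *COLT*.

Menon, A., Narasimhan, H., Agarwal, S., and Chawla, S. (2013). On the statistical consistency of algorithms for binary classification under class imbalance. In *ICML*.

Narasimhan, H., Kar, P., and Jain, P. (2015). Optimizing non-decomposable performance measures: A tale of two classes. In *ICML*.

Narasimhan, H., Vaish, R., and Agarwal, S. (2014). On the statistical consistency of plug-in classifiers for non-decomposable performance measures. In *NIPS*.

*Online maximization of non-decomposable test and population utilities* (2026). arXiv:2612.26310.

Papa, G., Bellet, A., and Clémençon, S. (2016). On graph reconstruction via empirical risk minimization: Fast learning rates and scalability. In *NIPS*, with supplementary material.

Singh, S. and Khim, J. (2022). Optimal binary classification beyond accuracy. In *NeurIPS*.

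Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540.

Vogel, R., Bellet, A., and Clémençon, S. (2018). A probabilistic theory of supervised similarity learning for pointwise ROC curve optimization. In *ICML*.

Yan, B., Koyejo, O., Zhong, K., and Ravikumar, P. (2018). Binary classification with Karmic, threshold-quasi-concave metrics. In *ICML*.
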